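\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\title{The Mafia game with weak public signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the party game Mafia, a hidden minority kills a citizen every night, and the players lynch a suspect every day. If the citizens learn nothing about each other, a game of $n$ players is balanced when the mafia size is of order $\sqrt n$.

We let every player give off an independent public signal each day, with one law for citizens and another for the mafia. Let $D$ be the relative entropy of the two laws. We assume that the log-likelihood ratio is sub-Gaussian on the scale $\sqrt D$, as it is for Gaussian signals and slightly biased coins. Both groups play strategically, so the mafia may kill those who look innocent.

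For $nD\le\log n-(\log n)^{2/3}$ we find the mafia winning-chance up to $o(1)$, for every mafia size, together with asymptotically optimal strategies. The balanced size is $\sqrt n\exp(nD/2+O(\sqrt{1+nD}))$. For Gaussian signals its exact order is $\sqrt{n(1+nD)}\,e^{nD/2}$. For $nD\ge\log n+(\log n)^{2/3}$ the citizens defeat, with probability tending to one, a mafia holding any fixed fraction of the seats below one half.
\end{abstract}

\section{Introduction}
\label{s:intro}

Mafia, or Werewolf, is played by an informed minority against an uninformed majority. The mafia members know one another, and each night they kill a citizen. Each day all players vote on whom to lynch. A group wins by eliminating the other one.

In the standard mathematical model the citizens have nothing to go on, and they lynch at random. Real players watch each other. Migda{\l} \cite{Migdal} closes his analysis of the random game by observing that faint behavioral signals can give a player away, and he leaves open the problem of modeling and solving a game with such information.

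In this paper we take up that problem for public signals. There are $n$ players, $m$ of them in the mafia. Every day each living player emits a signal, with law $P$ for a citizen and $Q$ for a mafia member. Its strength is measured by the relative entropy $D=D(P\|Q)$. We ask:
\begin{itemize}
\item What is the mafia winning-chance under optimal play?
\item How strong do the signals need to be to defeat a large mafia?
\item Whom should the citizens lynch, and whom should the mafia kill?
\end{itemize}
The difficulty is that the mafia sees the evidence too. It would like to kill the citizens who look most innocent. If it always does so, an innocent-looking player who stays alive is exposed. Thus the killings are themselves evidence, of a strength chosen by the mafia.

We answer the questions for large $n$, under a sub-Gaussian assumption on the signals. As long as $nD\le\log n-(\log n)^{2/3}$, the whole effect of the signals is a discount on the size of the mafia. The winning-chance is, up to $o(1)$, that of the random game with $\rho m$ mafia members. The factor $\rho$ does not depend on $m$. It is given by an explicit one-dimensional recursion, and
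\[
\rho=\exp\left(-nD/2+O(\sqrt{nD})\right).
\]
For Gaussian signals $\rho$ has order $e^{-nD/2}/\sqrt{1+nD}$. In particular, if $nD=\alpha\log n$ with fixed $\alpha<1$, the balanced mafia size is $n^{(1+\alpha)/2+o(1)}$. If $\alpha>1$, the citizens defeat even a mafia holding $49\%$ of the seats. So the critical amount of information is only $(\log n)/n$ nats per player per day.

The theory of the game begins with Braverman, Etesami and Mossel \cite{BEM}. They proved the square-root law for the game without information, and showed that a detective, helped by private messages and anonymous votes, makes the balanced size linear. Yao \cite{Yao} revisited the square-root law. Migda{\l} \cite{Migdal} solved the random game in closed form and found that it depends on the parity of $n$. Wang \cite{Wang} studied a detective who announces his findings in public. In these papers a piece of evidence is either absent or conclusive.

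Uncertain evidence has been studied by simulation. The closest model is that of Stock and da Silva \cite{Stock}, in which suspicion scores accumulate under fixed behavioral rules and the mafia kills at random. Huang and Xiao \cite{HX} compare games between language models with the random game, and observe that citizens who declare their role attract the night kill. To our knowledge, the game with accumulating public signals and a strategic mafia has not been solved before.

Several of our tools have earlier sources. A log-likelihood score that is kept above a floor is the idea of Page's cumulative sum test \cite{Page}. Steering an opponent's posterior by a role-dependent lottery is the splitting method of Aumann and Maschler \cite{AM}. Alternating diffusion with the removal of tails is standard for particle systems with selection \cite{DFPS}; see \cite{Mercer} for a two-sided system.

Section~\ref{s:model} sets up the model. Section~\ref{s:card} defines $\rho$ through a process for a single player. Sections~\ref{s:citizens} and \ref{s:mafia} turn this one process into strategies for both groups. Section~\ref{s:general} states the solution, and Section~\ref{s:remarks} lists what remains open. The analytic derivations are in Appendices \ref{a:limit}--\ref{a:gauss}.

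\section{Model}
\label{s:model}

We add signals to the rules of \cite{Migdal}.
\begin{itemize}
\item A uniformly random set of $m$ out of $n$ players forms the mafia. Only its members know this set.
\item Each turn has three parts.
\begin{itemize}
\item Every living player emits a public signal, with law $P$ for a citizen and $Q$ for a mafia member. Given the roles, all signals are independent. Nobody knows them in advance.
\item Day. The citizens choose a player to be lynched, and his role is announced.
\item Night. The mafia chooses a citizen to be killed.
\end{itemize}
\item The citizens win when no mafia member is left. The mafia wins when no citizen is left, or when it starts a turn with a strict majority.
\end{itemize}
After $t$ turns there are $N_t=n-2t$ players.

We treat the citizens as one decision maker, who sees the public record and whose random choices become public once made. The justification is the same as in \cite{BEM,Migdal}. Citizens who control the vote and have public dice can enforce any such rule. Conversely, a debate gives them nothing more, because a mafia member can speak and vote exactly as a citizen would in his seat. We write $w(n,m)$ for the mafia winning-chance under optimal play. Our bounds come from explicit strategies, so they hold for both the upper and the lower value of the game.

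Assume that $P\ne Q$ are mutually absolutely continuous, and put
\[
\xi=\log\frac{dQ}{dP},\qquad D=-\E_P\,\xi .
\]
Throughout the paper we assume that $D<\infty$ and that, for a fixed constant $K$,
\begin{align}
\E_P\,e^{\theta(\xi+D)}\le e^{KD\theta^2}\qquad\text{for all }\theta\in\mathbb R.\label{eq:subg}
\end{align}
For \emph{Gaussian signals}, $P=\mathcal N(0,1)$ and $Q=\mathcal N(\varepsilon,1)$, we have $D=\varepsilon^2/2$ and $K=1$. A fair coin against a coin with probabilities $(1\pm\varepsilon)/2$, where $\varepsilon\le1/2$, satisfies \eqref{eq:subg} with $K=2$.

Let $S_t$ be the sum of $\xi$ over the first $t$ signals of a player. For the analysis we let the signals continue, unseen, after his death. The Chernoff bound and a change of measure give
\begin{align}
P(\pm(S_t+Dt)\ge y)\le e^{-y^2/(4KDt)},\qquad Q(S_t\le x)\le e^xP(S_t\le x),\label{eq:tails}
\end{align}
for $y\ge0$ and real $x$.

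All limits are taken as $n\to\infty$. The laws $P,Q$ and the size $m$ may depend on $n$, and error terms are uniform in them. Constants denoted by $C$, or implicit in $O$ and $\asymp$, depend only on $K$. We abbreviate
\[
L=(\log n)^{2/3}.
\]

Under uniformly random lynching, the mafia wins with probability
\begin{align}
w_0(n,m)=\begin{cases}0&\text{if }m=0,\\ 1&\text{if }m\ge1,\ 2m>n,\\
\frac mn w_0(n-2,m-1)+\frac{n-m}n w_0(n-2,m)&\text{otherwise,}\end{cases}\label{eq:w0}
\end{align}
whomever it kills. This function is nondecreasing in $m$ \cite{Migdal}. Define
\[
\Phi_0(x)=\erf\frac x{\sqrt2},\qquad
\Phi_1(x)=\sqrt{\frac\pi2}\int_0^x\erfc\frac u{\sqrt2}\,du,\qquad \Phi=\Phi_{n\bmod2}.
\]
Both functions increase continuously and strictly from $0$ to $1$ on $[0,\infty)$, and
\begin{align}
\sup_m\left|w_0(n,m)-\Phi(m/\sqrt n)\right|\to0.\label{eq:limit}
\end{align}
This follows from the closed form in \cite{Migdal}, and we do not claim it as new. The even case appears in \cite{HX}. A derivation for both parities is included in Appendix~\ref{a:limit}.

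\section{Evolution of a single card}
\label{s:card}

We first describe the fate of a typical citizen. It is recorded on a \emph{card}, which carries a score, initially $0$. The card is \emph{active} until it is either \emph{condemned} or \emph{struck}. These outcomes stand for being lynched and being killed at night. In turn $t$ an active card goes through three steps.
\begin{itemize}
\item \emph{Signal step.} The card is fed a fresh signal with law $P$, and $\xi$ is added to its score.
\item \emph{Day step.} The card is condemned if its score exceeds a ceiling $b_t$. If the score equals $b_t$, a coin with a prescribed bias decides.
\item \emph{Night step.} If the score $x$ is below a floor $a_t$, the card is struck with probability $1-e^{x-a_t}$, and otherwise its score is raised to $a_t$.
\end{itemize}
The night step is Bayes' rule. If a citizen would survive with probability $e^{x-a_t}$ and a mafia member surely survives, then survival adds $a_t-x$ to the log-odds of being in the mafia.

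We choose the ceilings, coins and floors so that, in each turn $t\le T=\lfloor(n-1)/2\rfloor$, each of the two outcomes has unconditional probability exactly $1/n$. To make this explicit, let $\nu_t(A)$ be $n$ times the probability that after turn $t$ the card is active with score in $A$. Then $\nu_0=n\delta_0$, and $\nu_t$ has mass $N_t$. Convolve $\nu_{t-1}$ with the $P$-law of $\xi$, and remove the rightmost unit of mass. This determines $b_t$ and the coin, and leaves a measure $\nu$ of mass $N_t+1\ge2$. Then $a_t$ and $\nu_t$ are determined by
\begin{align}
\int(1-e^{x-a_t})^+\,d\nu(x)=1,\qquad
\nu_t=\nu|_{[a_t,\infty)}+\delta_{a_t}\int_{x<a_t}e^{x-a_t}\,d\nu(x).\label{eq:rec}
\end{align}

The \emph{shadow} of a player is a card which is fed his signals and is never struck. Its score obeys $Y_0=0$ and $Y_t=\max(Y_{t-1}+\xi_t,a_t)$, so
\begin{align}
Y_t-S_t=\sum_{u\le t}(a_u-Y_{u-1}-\xi_u)^+=\max_{u\le t}(a_u-S_u)^+.\label{eq:shadow}
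\end{align}
Let $\pi_t$ be the probability that the shadow of a mafia member is not condemned by turn $t$. Given signals and coins for which the shadow is not condemned, an ordinary card stays active with probability $e^{S_t-Y_t}$. Changing the measure from $Q$ to $P$, we get
\[
\pi_t=\E_P\left[e^{S_t};\text{ shadow not condemned}\right]=\frac1n\int e^x\,d\nu_t(x).
\]
We compare this with the chance of surviving $t$ random lynchings:
\begin{align}
\rho_t=\pi_t\Big/\prod_{u=0}^{t-1}\Big(1-\frac1{N_u}\Big),\qquad \rho=\rho_T.\label{eq:rho}
\end{align}
The signal and night steps preserve $\int e^xd\nu$, and the day step removes the largest values of $e^x$. Hence $\rho_t$ is nonincreasing and $0<\rho\le1$.

The next lemma, proved in Appendix~\ref{a:rho}, estimates $\rho$. It also provides a turn at which the scores have become almost equal, while many players are still alive.

\begin{lemma}\label{l:rho}
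Let $nD\le\log n$ and let $n$ be large. Then
\begin{align}
|\log\rho+nD/2|\le C\sqrt{nD}.\label{eq:rhosize}
\end{align}
Moreover, there is a turn $\tau$ with $ne^{-L/4}\le N_\tau\le ne^{-L/8}$ such that
\begin{align}
\pi_\tau=(1+o(1))\,\rho\sqrt{N_\tau/n},\qquad e^{a_\tau}=(1+o(1))\,\rho\sqrt{n/N_\tau}.\label{eq:tau}
\end{align}
\end{lemma}

It will suffice to consider mafias of size at most $m_1=\sqrt n\log n/\rho$. By \eqref{eq:rhosize}, for large $n$,
\begin{align}
m_1\le ne^{-L/3}\qquad\text{whenever}\quad nD\le\log n-L.\label{eq:m1}
\end{align}

\section{Strategy of the citizens}
\label{s:citizens}

The mafia need not kill the players whom the night step selects. The citizens deal with this by passing cards between players, so that the mafia's choices have almost no effect on the cards.

In Appendix~\ref{a:gauss} we use the same strategy with other cards, so we allow a general \emph{card rule}. In it, the signal step of turn $t$ adds any prescribed function of the signal. The ceilings $b_t\le\infty$, coins and floors $a_t\ge-\infty$ are arbitrary. A card below the floor is struck with any prescribed probability depending on $t$ and its score, and is otherwise raised to the floor. Shadows are again cards that are never struck.

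Fix a card rule and a turn $\tau$. Initially every player holds a card. Later, each living player either holds one active card or waits in a \emph{queue} for lynching. A held card uses its holder's signals, and the same day-step coins as his shadow. Active cards without a holder lie on the table and are fed artificial signals with law $P$. On each day $t\le\tau$ the citizens proceed as follows.
\begin{itemize}
\item They perform the signal and day steps on all active cards. Holders of condemned cards join the queue.
\item They perform the night step on all active cards. Each holder of a struck card takes an active card from the table. If the table is empty, he joins the queue.
\item They lynch a player from the queue, or an arbitrary player if it is empty.
\end{itemize}
When a holder is lynched or killed, his card goes to the table. After turn $\tau$ the citizens lynch the rest of the queue, and from then on they lynch uniformly at random.

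\begin{lemma}\label{l:cit}
Let $N_\tau\ge n^{2/3}$, and suppose that:
\begin{itemize}
\item[(i)] uniformly in $t\le\tau$, a card fed with $P$-signals is condemned by turn $t$ with probability $(t+o(N_\tau))/n$, and the same holds for being struck;
\item[(ii)] whatever the mafia does, the expected number of cards ever held by its members is $o(N_\tau)$.
\end{itemize}
Let $\pi$ be the probability that a mafia member's shadow is not condemned by turn $\tau$. Then
\[
w(n,m)\le\Phi\big(m\pi/\sqrt{N_\tau}\big)+o(1).
\]
\end{lemma}

\begin{proof}
As long as a player holds a card, his shadow is not condemned and its score is at most that of the card. Indeed, the signal step preserves the inequality, and so does raising both scores to the floor. If the shadow is condemned, so is the card. If the card is struck, both scores were below $a_t$. The shadow then moves to $a_t$, and every card on the table has score at least $a_t$.

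Consequently, the number of mafia members outside the queue after turn $\tau$ is at most the number $M$ of their uncondemned shadows. The latter has the binomial law with parameters $m$ and $\pi$.

Next we bound the queue. Let $I_t$ and $J_t$ be the numbers of cards condemned and struck by turn $t$. Give each card a copy, which follows it until a mafia member first holds it or the game ends, and is then fed artificial $P$-signals. In each turn the copies receive fresh independent $P$-signals and coins, whatever the players do. So they are $n$ independent cards. By Hoeffding's inequality for the copies, (i), and Markov's inequality applied to (ii), there is $\Delta=o(N_\tau)$ such that with probability $1-o(1)$
\begin{align}
|I_t-t|\le\Delta,\qquad|J_t-t|\le\Delta\qquad\text{for all }t\le\tau.\label{eq:counts}
\end{align}

Let $R_t$ be the length of the queue just before the lynching on day $t$, with $R_0=0$. If somebody found the table empty on that day, all $n-I_t-J_t$ active cards are held, so $R_t\le2\Delta+2$. Otherwise
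\[
R_t\le(R_{t-1}-1)^++I_t-I_{t-1}.
\]
Summing from the last $u\le\tau$ with $R_u\le2\Delta+2$ gives
\begin{align}
R_\tau\le R_u+1+(I_\tau-I_u)-(\tau-u)\le4\Delta+3.\label{eq:queue}
\end{align}

Thus random lynching starts with $(1-o(1))N_\tau$ players, of whom at most $M$ are in the mafia. The number of players has the parity of $n$. By (ii) we have $m=o(N_\tau)$, so the mafia has had no majority so far, and $M=m\pi+o(\sqrt{N_\tau})$ with probability $1-o(1)$. Now apply \eqref{eq:limit}.
\end{proof}

Let us apply the lemma to the cards of Section~\ref{s:card}, with $\tau$ from Lemma~\ref{l:rho}, when $nD\le\log n-L$ and $m\le m_1$. Condition (i) holds with no error.

In turn $t$ a player's card is struck with conditional probability at most $(a_t-Y_{t-1}-\xi_t)^+$, where $Y$ is his shadow. We have $a_t\le\log n$, since $N_te^{a_t}\le n\pi_t\le n$. Under $Q$ the process $e^{-S_t}$ is a martingale of mean one, so $Q(\max_t(-S_t)\ge y)\le e^{-y}$. By \eqref{eq:shadow}, a mafia member holds on average at most $2+\log n$ cards. Hence (ii) follows from \eqref{eq:m1}. Using \eqref{eq:tau}, we obtain
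\begin{align}
w(n,m)\le\Phi(\rho m/\sqrt n)+o(1)\qquad\text{for }nD\le\log n-L.\label{eq:upper}
\end{align}
This also holds for $m>m_1$, where the right-hand side tends to $1$.

\section{Strategy of the mafia}
\label{s:mafia}

The mafia uses the same cards, with the roles of the day and night steps exchanged.

\begin{lemma}\label{l:maf}
If $nD\le\log n-L$, then $w(n,m)\ge\Phi(\rho m/\sqrt n)-o(1)$ for all $m$.
\end{lemma}

The proof occupies this section. Take $\tau$ from Lemma~\ref{l:rho} and put
\[
\eta=\min(\rho m/\sqrt n,\ \log n),\qquad\lambda=\frac{\eta}{\rho\sqrt n}=\frac{\min(m,m_1)}n .
\]
We need to show that $w(n,m)\ge\Phi(\eta)-o(1)$. We may assume that $m\le n/2$ and $\eta\ge1/\log n$. Let $\tau'$ be the last turn with $N_{\tau'}\ge n^{1/3}$.

Fix any strategy of the citizens. It is convenient to play on until turn $\tau'$ even if the mafia is extinct or has a majority. This does not change the winner, because both conditions persist. We stop only if no citizen is left, which is a win for the mafia.

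We first analyze the play when each player joins the mafia independently with probability $m/n$. The citizens' strategy is extended arbitrarily to the new histories. The true game is recovered by conditioning on the mafia having exactly $m$ members, an event of probability at least $1/(n+1)$. Call a probability \emph{overwhelming} if its complement is smaller than every fixed power of $1/n$. This property survives the conditioning.

\subsection{Keeping track of the odds}

Imagine an observer who sees the public record, and to whom the mafia discloses some more facts. He is only a bookkeeping device. A living player whose role has not been disclosed is \emph{hidden}.

We maintain the property that, given the observer's knowledge, the roles of the hidden players are independent. Each of them then has some \emph{odds} $\omega$ of being in the mafia. A signal multiplies its author's odds by $e^\xi$. A lynching leaves the odds of the others unchanged, since the citizens know no more than the observer. The mafia uses three operations.
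\begin{itemize}
\item \emph{Lowering} the odds of a player to $\omega'\le\omega$. If he is in the mafia, his role is disclosed with probability $1-\omega'/\omega$.
\item \emph{Raising} them to $\omega'\ge\omega$. If he is a citizen, his role is disclosed with probability $1-\omega/\omega'$.
\item \emph{Random killing.} Each hidden citizen is assigned an independent exponential variable of mean $1$. The one with the smallest value $U$ is killed, and $U$ is disclosed.
\end{itemize}
After either of the first two, a player who stays hidden has odds $\omega'$. In the third, the likelihood contains a factor $e^{-U}$ for each other hidden citizen, so all remaining odds are multiplied by $e^U$. In every case the likelihood is a product over players, and independence is preserved.

The living disclosed citizens form the \emph{hit list}. Each night the mafia kills somebody from the list. If the list is empty, it performs a random killing.

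\subsection{Turns up to $\tau$}

At the start all odds are lowered to $\lambda$. The mafia runs $n$ cards of its own, which the observer sees. Each hidden player holds an active card, and the holder of a card with score $x$ has odds $\lambda e^x$. The other active cards lie on the table. When a holder dies or is disclosed as a mafia member, his card goes there. A turn runs as follows.
\begin{itemize}
\item Each held card is fed its holder's signal. Then the lynching takes place.
\item The day step is performed. One by one, the holders of condemned cards take active cards from the table, and their odds are lowered to match. This is possible because the old score is at least $b_t$ and the new one at most $b_t$. If the table is empty, the player's role is disclosed.
\item The odds of each holder with score below $a_t$ are raised to $\lambda e^{a_t}$. If he is disclosed, his card is struck. Otherwise its score becomes $a_t$.
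\item The mafia kills. After a random killing, all odds are lowered back to their previous values.
\end{itemize}

Given the observer's knowledge, the held cards move independently in each step. For a card with current score $x$, the law of its signal and the probability of being struck are, respectively,
\[
\frac{P+\lambda e^xQ}{1+\lambda e^x}\qquad\text{and}\qquad\frac{(1-e^{x-a_t})^+}{1+\lambda e^x}.
\]
The cards on the table are run artificially with these same transition probabilities, and so are all cards if the play stops. Therefore the $n$ cards are independent copies of one Markov chain, whatever the citizens do.

By Bayes' rule, this chain is a mixture. With probability $1/(1+\lambda)$ it is the card of Section~\ref{s:card}, and otherwise it is a shadow fed with $Q$-signals. Hoeffding's inequality now gives \eqref{eq:counts}, with overwhelming probability, for
\[
\Delta=\lambda n+\sqrt n\log n=o(N_\tau).
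\]

Let $R_t$ be the length of the hit list just before the killing in turn $t$. If somebody found the table empty in that turn, all active cards are held at this moment, so $R_t\le2\Delta+2$. Otherwise $R_t\le(R_{t-1}-1)^++J_t-J_{t-1}$. As in \eqref{eq:queue}, we get $R_\tau\le4\Delta+3$. By \eqref{eq:tau}, after turn $\tau$ every hidden player has odds at least
\begin{align}
\lambda e^{a_\tau}=(1+o(1))\,\eta/\sqrt{N_\tau}.\label{eq:odds}
\end{align}

\subsection{Turns from $\tau$ to $\tau'$}

Now the mafia puts the cards away and stops raising and lowering. It exhausts the hit list in $o(N_\tau)$ nights, and then performs random killings.

In turn $t$ there are at most $N_t+1$ citizens at night. So the disclosed value $U_t$ is at least $\mathcal E_t/(N_t+1)$, where the $\mathcal E_t$ are independent exponential variables of mean $1$. The sum of these lower bounds over $\tau+4\Delta+4<t\le\tau'$ has mean $\frac12\log(N_\tau/N_{\tau'})-o(1)$. We have $\E e^{-\theta(\mathcal E_t-1)}\le e^{\theta^2/2}$ for $\theta\ge0$, and $\sum_{t\le\tau'}(N_t+1)^{-2}\le n^{-1/3}$. Hence, with overwhelming probability, the sum is at least its mean minus $1/\log n$.

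The signals of this period hardly matter, because $DN_\tau\le e^{-L/8}\log n$. By \eqref{eq:tails}, with overwhelming probability they reduce no player's log-odds by more than $DN_\tau+1/\log n$.

Combining this with \eqref{eq:odds}, we see that after turn $\tau'$ all hidden players have odds at least some deterministic
\[
\lambda'=(1-o(1))\,\eta/\sqrt{N_{\tau'}}.
\]
The mafia lowers all odds to exactly $\lambda'$. There are now $j$ living disclosed mafia members, no living disclosed citizens, and $H=N_{\tau'}-j$ hidden players.

If $j>H$, the mafia has won. Otherwise consider the number $M$ of hidden mafia members. Given the observer's knowledge, it is binomial with mean $H\lambda'/(1+\lambda')\ge n^{1/7}$. So with overwhelming probability $M\ge n^{1/8}$ and
\begin{align}
M\ge(1-o(1))\frac{\eta H}{\sqrt{H+j}}\ge(1-o(1))\,\eta\sqrt{H-j}.\label{eq:M}
\end{align}

\subsection{The end of the game}

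We now condition on the initial mafia size being $m$. The observer then knows $M$, and to him the hidden mafia members form a uniformly random $M$-subset of the $H$ hidden players.

From now on the mafia kills uniformly at random. At most $N_{\tau'}^2$ signals remain, and $N_{\tau'}^2D\to0$. By Pinsker's inequality, giving all of them the law $P$ changes the winning-chance by $o(1)$.

With such uninformative signals, the mafia wins with probability at least $w_0(H-j,M)$. We check this by induction on the number of players. It is trivial if $M=0$. If $2M>H-j$, the mafia has a majority. In the remaining case, note that a turn keeps the hidden subset uniform. Lynching a disclosed member leads to $(H-1,j-1,M)$, which has the same bound. Lynching a hidden player gives the mafia at least
\[
\frac MH\,w_0(H-j-2,M-1)+\Big(1-\frac MH\Big)w_0(H-j-2,M).
\]
This is at least $w_0(H-j,M)$ by \eqref{eq:w0} and monotonicity, since $M/H\le M/(H-j)$.

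Finally, either $2M>H-j$ and the bound equals $1$, or $H-j\ge n^{1/8}$ and \eqref{eq:limit} applies. The number $H-j$ has the parity of $n$. By \eqref{eq:M} the mafia wins with probability at least $\Phi(\eta)-o(1)$. This proves Lemma~\ref{l:maf}.

\section{General solution}
\label{s:general}

The two strategies give matching bounds, and we can state the main result.

\begin{theorem}\label{t:main}
Let the signals satisfy \eqref{eq:subg} with a fixed $K$, and let $n\to\infty$.
\begin{itemize}
\item[(a)] If $nD\le\log n-(\log n)^{2/3}$, then uniformly in $0\le m\le n$
\[
w(n,m)=\Phi_{n\bmod2}\Big(\frac{\rho m}{\sqrt n}\Big)+o(1)=w_0(n,\lfloor\rho m\rfloor)+o(1),
\]
where $\rho=\exp(-nD/2+O(\sqrt{nD}))$ is defined by \eqref{eq:rec} and \eqref{eq:rho}.
\item[(b)] If $nD\ge\log n+(\log n)^{2/3}$ and $m\le(\frac12-\delta)n$ for a fixed $\delta>0$, then $w(n,m)=o(1)$.
\end{itemize}
\end{theorem}

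\begin{proof}
Part (a) follows from \eqref{eq:upper}, Lemma~\ref{l:maf}, \eqref{eq:limit} and \eqref{eq:rhosize}.

For (b), put $\gamma=\frac13(\log n)^{-1/3}$, so that $nD\ge(1+3\gamma)\log n$. The citizens hold two tests, on days $t_1=\lceil\delta n/4\rceil$ and $t_2=\lceil(1-\gamma)n/2\rceil$. A player fails the first if $S_{t_1}>-Dt_1/2$, and the second if $S_{t_2}>-(1-\gamma)Dt_2$. Each day they lynch somebody who has failed a test, or a uniformly random player if there is no such person.

By \eqref{eq:tails}, a citizen fails either test with probability $o(\gamma)$, and a mafia member passes the first with probability $o(\gamma)$. He passes the second with probability at most
\[
\exp\left(-\tfrac12(1-\gamma)^2(1+3\gamma)\log n\right)=o(\gamma/\sqrt n).
\]
So with probability $1-o(1)$ only $o(\gamma n)$ citizens fail a test, only $o(\gamma n)$ mafia members pass the first, and only $o(\sqrt{\gamma n})$ pass the second.

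On this event, everybody who failed the first test is dead by turn $t_1+m+o(n)<t_2$. The citizens start with a lead of at least $2\delta n$. It drops by $2$ in a turn in which a citizen is lynched, and is otherwise unchanged. Hence it stays positive during this period, after which the mafia has $o(\gamma n)$ members. When those who failed the second test are dead too, there remain $(1-o(1))\gamma n$ players and $o(\sqrt{\gamma n})$ mafia members. By \eqref{eq:limit}, random lynching then wins with probability $1-o(1)$.
\end{proof}

In the range of part (a), the two groups have asymptotically equal chances exactly when $m$ is
\begin{align}
m_{\rm opt}=\left(\Phi_{n\bmod2}^{-1}(1/2)+o(1)\right)\frac{\sqrt n}{\rho}.\label{eq:opt}
\end{align}
The constant is about $0.67$ for even $n$ and $0.49$ for odd $n$. Thus the two parity profiles of the random game also govern the game with signals.

The signals are negligible if $nD\to0$. They change $m_{\rm opt}$ by a bounded factor if $nD$ is bounded, and they change its exponent when $nD$ is of order $\log n$. For Gaussian signals we can also remove the error term $O(\sqrt{nD})$ from the exponent.

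\begin{theorem}\label{t:gauss}
For Gaussian signals with $nD\le\log n-(\log n)^{2/3}$ and $n$ large,
\[
\rho\asymp\frac{e^{-nD/2}}{\sqrt{1+nD}},\qquad m_{\rm opt}\asymp\sqrt{n(1+nD)}\;e^{nD/2},
\]
with absolute implied constants.
\end{theorem}

The proof is in Appendix~\ref{a:gauss}. The prefactor has a simple interpretation. While more than $1/D$ players are alive, the two groups trim the scores from opposite sides, and their effects on a typical score cancel. The mafia gains from the shrinking population only after that.

\section{Further remarks}
\label{s:remarks}

The strategies resemble familiar advice. The mafia should aim at the most trusted citizens, but spare some of them at random, to cover its own trusted members. The citizens should put a limit on their trust, because a very innocent-looking player has to explain why he is still alive. The night step makes both pieces of advice quantitative, with the same floor.

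Our results are asymptotic, and we have not estimated the errors for games of party size. We have not determined the winning-chance in the window $|nD-\log n|<(\log n)^{2/3}$, nor, above it, for a mafia holding a fraction $\frac12-o(1)$ of the seats. The sharp constant in Theorem~\ref{t:gauss} is also open.

Assumption \eqref{eq:subg} excludes rare but conclusive clues, such as a perfect alibi. We have also assumed that players cannot control their signals. A natural next model would let a mafia member choose between influencing the vote and staying inconspicuous.

\appendix

\section{Limit of $w_0(n,m)$}
\label{a:limit}

Write $n=2k+\sigma$ with $\sigma\in\{0,1\}$. The closed form of \cite{Migdal} is
\[
1-w_0(n,m)=\sum_{i=0}^m(-1)^i\binom mi\prod_{l=1}^k\Big(1-\frac i{2l+\sigma}\Big).
\]
The product equals
\[
\frac{\Gamma(1+\sigma/2)}{\Gamma(1+(\sigma-i)/2)}\cdot\frac{\Gamma(k+1+(\sigma-i)/2)}{\Gamma(k+1+\sigma/2)}.
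\]
Let $m/\sqrt n\to x$. The second factor is at most $(C/n)^{i/2}$ for $i\le m$, and is asymptotic to $(2/n)^{i/2}$ for fixed $i$. By the reflection formula, the first is at most $C^i\sqrt{i!}$ in absolute value. Dominated convergence gives
\[
1-w_0(n,m)\to\Gamma(1+\sigma/2)\sum_{i\ge0}\frac{(-\sqrt2\,x)^i}{i!\,\Gamma(1+(\sigma-i)/2)}.
\]
For $\sigma=0$ this is the Taylor series of $\erfc(x/\sqrt2)$. For $\sigma=1$ it equals $1$ at $x=0$, and its derivative is $-\sqrt{\pi/2}$ times the series for $\sigma=0$. So the limit is $1-\Phi_\sigma(x)$. The convergence in \eqref{eq:limit} is uniform because $w_0$ is monotone in $m$ and $\Phi_\sigma$ is a continuous distribution function.

\section{Derivation of the estimates for $\rho$}
\label{a:rho}

We prove Lemma~\ref{l:rho}. For a measure $\nu$ and $\theta\ne0$, put
\[
\Psi(\theta)=\frac1\theta\log\frac{\int e^{\theta x}d\nu}{\int d\nu}.
\]
This is nondecreasing in $\theta$. We write $\Psi_t$ when $\nu=\nu_t$. Then $\Psi_0=0$, and $\Psi_t\ge a_t$ for $t\ge1$. Let $h_t=\sum_{u=1}^t\log(1+1/N_u)$. Direct computation gives
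\begin{align}
\Psi_t(1)=\log\frac{n\pi_t}{N_t}=\log\rho_t+h_t,\qquad 0\le h_t-\frac12\log\frac n{N_t}\le\frac1{4N_t}.\label{eq:h}
\end{align}

We follow $\Psi$ through turn $t$, writing $N=N_t$. By \eqref{eq:subg}, the signal step changes $\Psi(\theta)$ by $-D$, up to an error of at most $K|\theta|D$. The other two steps cut off the tails, which allows us to increase $|\theta|$ as the game goes on.

\subsection{Negative exponents}

Let $\beta>0$. The day step does not increase $\int e^{-\beta x}d\nu$, so it lowers $\Psi(-\beta)$ by at most $1/(\beta N)$.

For the night step, put $r=N/(N+1)$ and $g(x)=\min(1,e^{x-a_t})$. Before this step $\nu$ has mass $N+1$, and $g$ has mean $r$. By Jensen's inequality, the step reduces $\int e^{-\beta(x-a_t)}d\nu$ by
\[
\int(g^{-\beta}-g)\,d\nu\ge(N+1)(r^{-\beta}-r).
\]
Let $y\le1$ be the mean of $e^{-\beta(x-a_t)}$ after the step. Its mean before the step is then at least
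\[
r^{-\beta}-r(1-y)\ge r^{-\beta}\big(1-r(1-y)\big)\ge r^{-\beta}y^r.
\]
After the step all scores are at least $a_t$, so $y$ is at least the mean of $e^{-(\beta/r)(x-a_t)}$. Taking logarithms and combining the three steps, we get
\[
\Psi_t(-\beta/r)\ge\Psi_{t-1}(-\beta)+h_t-h_{t-1}-D-K\beta D-\frac1{\beta N_t}.
\]

Start after turn $t$ with $\beta=(N_tD)^{-1/2}$ and iterate. By \eqref{eq:h}, the exponent after turn $u$ has size $\beta e^{h_u-h_t}\asymp(N_uD)^{-1/2}$. So the last two terms add up to at most $C\sum_{u>t}\sqrt{D/N_u}\le C\sqrt{N_tD}$. For $0\le t\le u\le T$ we obtain
\begin{align}
\log\rho_u\ge\Psi_t\big(-(N_tD)^{-1/2}\big)-h_t-D(u-t)-C\sqrt{N_tD}.\label{eq:low}
\end{align}
With $t=0$ and $u=T$ this is the lower bound in \eqref{eq:rhosize}.

\subsection{Positive exponents}

Let $\theta>0$ and $r'=(N+1)/(N+2)$. Let $y$ be the mean of $e^{\theta(x-b_t)}$ after the day step. The mean before that step is at least $r'y+1-r'\ge y^{r'}$. Also, $y$ is at least the mean of $e^{(\theta/r')(x-b_t)}$ after it. Hence $\Psi(\theta/r')$ after the day step is at most $\Psi(\theta)$ before it.

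For $0<\theta\le2$, the night step increases $\int e^{\theta x}d\nu$ by
\[
e^{\theta a_t}\int(g-g^\theta)\,d\nu\le e^{\theta a_t}\int(1-g)\,d\nu=e^{\theta a_t}.
\]
The right-hand side is the fraction $z/N$ of the new value of the integral, where $z=e^{-\theta(\Psi_t(\theta)-a_t)}\le1$. For $N\ge2$, the step therefore increases $\Psi(\theta)$ by at most
\[
\frac{\log(1+1/N)-\log(1-z/N)}\theta\le\frac{1+z}{\theta(N-1)}.
\]

Now choose
\[
\theta_t=\min\Big\{2,\ (nD)^{-1/2}\prod_{u=1}^t\frac{N_u+2}{N_u+1}\Big\}\asymp\min\{1,(N_tD)^{-1/2}\},
\]
and let $z_t$ be the value of $z$ for $\theta=\theta_t$. The three steps give
\begin{align}
\Psi_t(\theta_t)\le\Psi_{t-1}(\theta_{t-1})-D+K\theta_{t-1}D+\frac{1+z_t}{\theta_t(N_t-1)}.\label{eq:up}
\end{align}
Let $t_0\ge0$ be the first turn with $\theta_{t_0}=2$. Then $N_{t_0}\asymp\min(n,1/D)$, and so $N_{t_0}D\le C\sqrt{nD}$. For $1\le t\le t_0$ the last two terms of \eqref{eq:up} are $O(\sqrt{D/N_t})$. Therefore
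\[
\log\rho\le\log\rho_{t_0}\le\Psi_{t_0}(2)\le-Dt_0+O(\sqrt{nD})=-nD/2+O(\sqrt{nD}).
\]
This completes the proof of \eqref{eq:rhosize}.

\subsection{Choice of $\tau$}

Let $t_1$ be the last turn with $N_{t_1}\ge ne^{-L/4}$. Continuing \eqref{eq:up} with $\theta_t=2$ gives
\[
\Psi_{t_1}(2)\le-Dt_1+C\sqrt{nD}+\sum_{t_0<t\le t_1}\frac{1+z_t}{2(N_t-1)}.
\]
On the other hand, \eqref{eq:h} and \eqref{eq:low} give $\Psi_{t_1}(2)\ge h_{t_1}-Dt_1-C\sqrt{nD}$. Since $h_{t_1}=\sum_{1\le t\le t_1}1/(N_t-1)-o(1)$, we conclude that
\[
\sum_{t_0<t\le t_1}\frac{1-z_t}{N_t}\le C\sqrt{\log n}.
\]

The turns with $ne^{-L/4}\le N_t\le ne^{-L/8}$ all come after $t_0$. Over them $\sum1/N_t\sim L/16$, which is much larger than $\sqrt{\log n}$. So one of them, which we call $\tau$, has $z_\tau=1-o(1)$. This means that
\[
a_\tau\le\Psi_\tau(1)\le\Psi_\tau(2)=a_\tau+o(1).
\]
Finally, apply \eqref{eq:low} with $t=\tau$ and $u=T$. Since $\Psi_\tau\ge a_\tau$ and $N_\tau D\to0$,
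\[
\log\rho_\tau\ge\log\rho\ge a_\tau-h_\tau-o(1)=\log\rho_\tau-o(1).
\]
Together with \eqref{eq:h}, this proves \eqref{eq:tau}.

\section{Derivation for Gaussian signals}
\label{a:gauss}

We prove the estimate of $\rho$ in Theorem~\ref{t:gauss}; that of $m_{\rm opt}$ then follows from \eqref{eq:opt}. Put $s=n\varepsilon^2=2nD$. For $s\le256$ the claim follows from \eqref{eq:rhosize}, so let $s>256$.

To \emph{trim} a continuous symmetric random variable to the fraction $r$ is to condition it on the central interval of probability $r$. Let $Z$ denote an independent standard normal variable. We use three elementary facts about symmetric unimodal variables $W$ (cf.\ \cite{Birnbaum}).
\begin{itemize}
\item Trimming and adding a multiple of $Z$ preserve symmetry and unimodality.
\item Both operations preserve the stochastic order between the absolute values of two such variables.
\item After trimming to the fraction $r$, the absolute value is stochastically at most $r|W|$. This holds because the quantile function of $|W|$ is convex and vanishes at $0$.
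\end{itemize}

\subsection{Lower bound}

Let $W_0=0$, and let $W_t$ be $W_{t-1}+\varepsilon Z$ trimmed to the fraction $N_t/N_{t-1}$. By induction, $|W_t|$ is stochastically at most $\varepsilon\sqrt{N_t/2}\,|Z|$, since $(1-2/N)^2(N/2+1)\le(N-2)/2$. Hence $\E e^{-W_t}\le e^{DN_t/2}$.

Let $X_t$ have law $\nu_t/N_t$, and let $\mathcal E$ be an independent exponential variable of mean $1$. Consider
\[
f_t(x)=N_t\Pr(X_t+\mathcal E>x)=\int\min(1,e^{y-x})\,d\nu_t(y).
\]
The signal step convolves this function with the law of $\xi$. The day step lowers it by at most $1$. The night step leaves it unchanged for $x\ge a_t$ and makes it equal to $N_t$ for $x\le a_t$; that is, it takes the minimum with $N_t$. Thus
\[
f_t(x)\ge\min\big\{N_t,\ (\E_Pf_{t-1}(x-\xi)-1)^+\big\}.
\]
The functions $N_t\Pr(W_t-Dt>x)$ satisfy this recursion with equality, and start below $f_0$. So $X_t+\mathcal E$ stochastically dominates $W_t-Dt$, and
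\[
\tfrac12e^{-\Psi_t(-1)}=\E e^{-X_t-\mathcal E}\le e^{Dt+DN_t/2}.
\]

Take the last $t$ with $N_tD\ge1$. Then $N_tD\le2$, $\Psi_t(-1)\ge-Dt-C$ and $h_t\le\frac12\log s+1$. Now \eqref{eq:low} with $u=T$ gives
\[
\log\rho\ge-s/4-\tfrac12\log s-C.
\]

\subsection{Upper bound}

We apply Lemma~\ref{l:cit} to a card rule with symmetric thresholds. Put $q=1-(\log n)^{-2}$, and let $\kappa$ be the largest integer with $sq^\kappa\ge128$. Then $sq^\kappa\le256$ and $\kappa\le(\log n)^3$. For $1\le k\le\kappa$ put
\[
\ell_k=\tfrac n2q^{k-1}(1-q),\qquad v_k=\varepsilon^2\ell_k=\tfrac s2q^{k-1}(1-q)\le1/\log n .
\]
Redefine $W_0=0$, and let $W_k$ be $W_{k-1}+\sqrt{v_k}Z$ trimmed to the fraction $q$. Let $[-B_k,B_k]$ be its support, with $B_0=0$.

\emph{The interval shrinks slowly.} The rescaled variable $\widetilde W_k=W_k/\sqrt{sq^k}$ is obtained by trimming $q^{-1/2}(\widetilde W_{k-1}+\sqrt{(1-q)/2}\,Z)$. This map does not depend on $k$, it preserves the order, and the sequence starts from $0$. Hence $|\widetilde W_k|$ increases stochastically. In particular, $\mu_k=\E\widetilde W_k^2$ and $\widetilde B_k=B_k/\sqrt{sq^k}$ are nondecreasing.

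Splitting the second moment before trimming into the central part and the tails gives
\[
q^{-1}\big(\mu_{k-1}+(1-q)/2\big)\ge q\mu_k+(1-q)\widetilde B_k^2 .
\]
By unimodality, $\mu_{k-1}\le\mu_k\le\widetilde B_k^2/3$. So $q\widetilde B_k^2\le(1+q)\widetilde B_k^2/3+1/2$, and $\widetilde B_k^2\le2$ for large $n$. Since $B_k\ge\sqrt q\,B_{k-1}$, we get
\begin{align}
B_{k-1}-B_k\le(1-q)\sqrt{2sq^{k-1}}=v_k\sqrt{8/(sq^{k-1})}\le v_k/4.\label{eq:slow}
\end{align}

\emph{The card rule.} Divide the days into consecutive blocks of lengths $\lceil\ell_k\rceil$, and let $\tau$ be the end of block $\kappa$. In block $k$ a signal $z$ adds $\varepsilon_kz-\varepsilon_k^2/2$ to the score, where $\varepsilon_k=\sqrt{v_k/\lceil\ell_k\rceil}\le\varepsilon$. Under $P$ the total increment $\zeta_k$ of the block has law $\mathcal N(-v_k/2,v_k)$.

There is a floor and a ceiling only on the last day of each block. Indexing them by blocks, we set
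\[
a_k=-\tfrac s4(1-q^k)-B_k,\qquad b_k=-\tfrac s4(1-q^k)+B_k .
\]
A card below the floor is always struck. By \eqref{eq:slow} and the bound on $\widetilde B_\kappa$,
\begin{align}
a_{k-1}-a_k\ge v_k/4,\qquad b_\kappa\le-s/4+C.\label{eq:ab}
\end{align}

Under $P$, a card is condemned in block $k$ with probability $\ell_k/n=v_k/s$, and struck with the same probability. We have $N_\tau\sim nq^\kappa\asymp n/s$, so $\ell_1+\kappa=o(N_\tau)$ and condition (i) of Lemma~\ref{l:cit} holds. A player holds at most $\kappa+1$ cards, so by \eqref{eq:m1} condition (ii) holds for $m\le m_1$.

\emph{Survival of a shadow.} Under $Q$, the increment $\zeta_k$ is normal with variance $v_k$ and mean at least $v_k/2$. The shadow is monotone in the increments, so in bounding $\pi$ from above we may take this mean to be exactly $v_k/2$. Then the likelihood ratio of block $k$ is $e^{\zeta_k}$. Put
\[
\Sigma_k=\zeta_1+\dots+\zeta_k,\qquad F_k=e^{a_k+\Sigma_\kappa-\Sigma_k-b_\kappa},\qquad G_k=\{F_j\le1\text{ for }k\le j\le\kappa\}.
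\]
The final score of the shadow is at least $a_j+\Sigma_\kappa-\Sigma_j$ for every $j$. So if it is not condemned, all the events $G_k$ occur.

For such a shadow, the walk $\Sigma$ either stays in all the intervals $[a_k,b_k]$, or first leaves them downwards in some block $k$. These events have $Q$-probabilities at most $e^{b_\kappa}q^\kappa$ and $e^{a_k}v_k/s$, respectively. The event $G_k$ depends only on later blocks, and $e^{a_k}Q(G_k)=e^{b_\kappa}\E_P[F_k;G_k]$. Therefore
\begin{align}
\pi\le e^{b_\kappa}\Big(q^\kappa+\frac1s\sum_{k=1}^\kappa v_k\,\E_P[F_k;G_k]\Big).\label{eq:pi}
\end{align}

To bound the sum, read the sequence $F_\kappa,F_{\kappa-1},\dots,F_0$ in this order, under $P$. By \eqref{eq:ab} we have $F_{k-1}\ge F_ke^{v_k/4+\zeta_k}$, where $\zeta_k$ is independent of $F_k,\dots,F_\kappa$. So on $G_k$
\[
\E_P[\min(F_{k-1},e)\mid F_k,\dots,F_\kappa]\ge F_k\,\E_P\min(e^{v_k/4+\zeta_k},e)\ge F_k(1+v_k/5).
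\]
The last step holds for large $n$, because $\E_Pe^{\zeta_k}=1$ and the truncation costs $o(v_k)$.

Stop the sequence $\min(F_k,e)$ when it first exceeds $1$. The stopped sequence lies in $[0,e]$, so its expected increments add up to at most $e$. Thus the sum in \eqref{eq:pi} is at most $5e$, and \eqref{eq:ab} gives
\[
\pi\le Ce^{-s/4}/s.
\]

Finally, take $m=\lceil\sqrt n/\rho\rceil$. Lemmas~\ref{l:cit} and \ref{l:maf} give $\Phi(1)\le\Phi(m\pi/\sqrt{N_\tau})+o(1)$. So $m\pi/\sqrt{N_\tau}\ge1/2$ for large $n$, and
\[
\rho\le4\pi\sqrt{n/N_\tau}\le Ce^{-s/4}/\sqrt s .
\]
This completes the proof of Theorem~\ref{t:gauss}.

\end{document}
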